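\documentclass[12pt]{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm}

\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\bu}{\mathbf u}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\d}{\,\textnormal{d}}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{Copulas: the two-thirds threshold for Fr\'echet classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Consider three bivariate copulas $(1-\eps_i)\Pi_2+\eps_iS_i$, where the $S_i$ are copulas, $\eps_i>0$ and $\eta=1-\eps_1-\eps_2-\eps_3\ge0$. We prove that they are the marginals of exactly one trivariate copula if, and only if, $\eta=0$, the $S_i$ are completely dependent in the same cyclic direction, and the composition of the three underlying maps is weakly mixing or splits into two weakly mixing parts. In this case the bounds of Durante, Klement and Quesada-Molina can still be $1/6$ apart. If $\eta>0$ and the $\eps_i$ stay away from zero, any valid lower and upper bounds differ on average by at least $c\,\eta\sqrt{\log(1/\eta)}$, whatever the $S_i$. Suitable shuffles of Min, depending on $\eta$, admit bounds that differ by $O(\eta\log(1/\eta))$.
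\end{abstract}

\section{Introduction}

The laws of the three pairs of a random triplet usually leave its joint law undetermined, and it is an old problem to say by how much. Pointwise bounds for the \textit{Fr\'echet class} of all admissible joint laws were studied by Dall'Aglio (1959), R\"uschendorf (1991) and Joe (1997). Durante, Klement and Quesada-Molina (2007) improved Joe's bounds by conditioning on each variable in turn. They also noted that the class collapses to one element when a marginal is a shuffle of Min. Another source of uniqueness, concentration on a surface $f(x)+g(y)+h(z)=0$ with $h$ injective, appears in (Gladkov et al., 2022).

At the opposite extreme, for three independent pairs, the best possible bounds are known and are $1/4$ apart at the centre of the cube: see (Nelsen and \'Ubeda-Flores, 2012) and, for higher dimensions, (Kokol Bukov\v sek et al., 2026).

This paper asks how narrow bounds can be between these extremes. With indices read modulo $3$ and $C_{31}=C_{13}^t$, we consider marginals
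\begin{equation}\label{E:mix}
C_{i,i+1}=(1-\eps_i)\Pi_2+\eps_iS_i,\qquad \eps_i\ge0,\qquad \eta:=1-\eps_1-\eps_2-\eps_3\ge0,
\end{equation}
where $S_1,S_2,S_3$ are arbitrary bivariate copulas. Thus $C_{i,i+1}$ is only required to dominate $1-\eps_i$ times Lebesgue measure. Such marginals are always compatible, by an elementary argument which is not new (compare with section 3 of (Gladkov et al., 2022)). Put $\eps_*=\min_i\eps_i$. Our aims are to:
\begin{itemize}
\item[(i)] characterize, for $\eps_*>0$, the triples \eqref{E:mix} whose Fr\'echet class has one element (Theorem \ref{T:unique});
\item[(ii)] show that, for $\eta>0$, the volume between any valid bounds is at least $c\,\eta\sqrt{\log(2+\eps_*/\eta)}$, and construct triples for which the optimal bounds are only $O(\eta\log(2/\eta))$ apart (Theorems \ref{T:lower} and \ref{T:upper}).
\end{itemize}
It follows that three copulas, each of which is two thirds independence, can determine the joint law, and that $2/3$ cannot be increased. The estimates in (ii) leave a gap between the powers $1/2$ and $1$ of the logarithm, which we do not close.

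Section \ref{S:prel} fixes the notation and Section \ref{S:constr} contains two constructions on which the proofs rest. Uniqueness is treated in Section \ref{S:unique} and the distance between bounds in Section \ref{S:width}.

\section{Preliminaries}\label{S:prel}

Let $I=[0,1]$ and let $\lambda^n$ be Lebesgue measure on $I^n$, with $\lambda=\lambda^1$. We identify a copula with its probability measure. As usual, $\Pi_n$ is the product copula, $M_2(u,v)=\min\{u,v\}$, $W_2(u,v)=\max\{u+v-1,0\}$ and $S^t(u,v)=S(v,u)$. For a signed measure $\rho$, we write $\|\rho\|$ for the total mass of $|\rho|$ and $R_*\rho$ for the image of $\rho$ under a map $R$.

Throughout, \eqref{E:mix} is assumed, and $\F$ is the class of $3$--copulas with these $2$--marginals. Let $\sigma_i$ be the $3$--copula $S_i(u_i,u_{i+1})u_{i+2}$. Then
\begin{equation}\label{E:base}
C^\circ:=\eps_1\sigma_1+\eps_2\sigma_2+\eps_3\sigma_3+\eta\Pi_3\in\F.
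\end{equation}

\begin{defn}
The \textit{width} of $\F$ at $\bu\in I^3$ is
\[
w(\bu)=\sup_{C\in\F}C(\bu)-\inf_{C\in\F}C(\bu).
\]
A signed measure on $I^3$ is \textit{neutral} if its three $2$--marginals vanish.
\end{defn}

Any valid bounds for $\F$ are at least $w$ apart. If $\rho$ is neutral and $|\rho|\le C^\circ$, then $C^\circ\pm\rho\in\F$. The density $\eta\prod_i(1-2x_i)$ gives
\begin{equation}\label{E:trivial}
w(\bu)\ge2\eta\prod_iu_i(1-u_i),\qquad \int w\d\lambda^3\ge\frac{\eta}{108}.
\end{equation}

The bounds of (Durante et al., 2007) can be written as follows. For $\{i,j,k\}=\{1,2,3\}$, put $a(t)=\partial_tC_{ij}(u_i,t)$ and $b(t)=\partial_tC_{jk}(t,u_k)$. Every $C\in\F$ lies between
\begin{equation}\label{E:DKQ}
\begin{split}
C_L(\bu)&=\max_j\max\Big\{\int_0^{u_j}W_2(a,b)\d t,\ C_{ik}(u_i,u_k)-\int_{u_j}^1M_2(a,b)\d t\Big\},\\
C_U(\bu)&=\min_j\min\Big\{\int_0^{u_j}M_2(a,b)\d t,\ C_{ik}(u_i,u_k)-\int_{u_j}^1W_2(a,b)\d t\Big\}.
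\end{split}
\end{equation}

A $2$--copula is \textit{completely dependent}, with map $T$, if it is the law of $(U,TU)$, where $U$ is uniform and $T:I\to I$ preserves $\lambda$. The map need not be invertible. Interval exchanges give shuffles of Min. An \textit{eigenfunction} of $T$ is a non-zero complex $f\in L^2(\lambda)$ with $f\circ T=\theta f$, and $T$ is \textit{weakly mixing} if all its eigenfunctions are constant.

\begin{defn}
The map $T$ has \textit{property} (W) if its only eigenvalue is $1$ and its invariant functions form a space of dimension at most $2$. Equivalently, $T$ is weakly mixing, or $I$ splits into two invariant sets on each of which $T$ is weakly mixing.
\end{defn}

We shall use three published results.
\begin{itemize}
\item[(R1)] Every extreme point of the convex set of $2$--copulas is singular with respect to $\lambda^2$ (Lindenstrauss, 1965).
\item[(R2)] For an irreducible permutation that is not a rotation, and almost every choice of lengths, the interval exchange is weakly mixing (Avila and Forni, 2007).
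\item[(R3)] A finite martingale with differences $d_j$ and last term $f$ satisfies $s\,P\big((\sum_jd_j^2)^{1/2}>s\big)\le3\,\E|f|$ for all $s>0$ (Burkholder, 1973).
\end{itemize}

\section{Two constructions of signed measures}\label{S:constr}

The first construction produces neutral measures for arbitrary $S_i$. Let $X=(X_k)_{k\ge1}$ be a Markov chain in which $(X_k,X_{k+1})$ has law $S_k$, and let $Y$ be an independent copy of $X$. Inside angular brackets, a variable with index $k$ is placed on the axis $k$ modulo $3$. For $k\ge1$, define
\begin{align*}
\tau_{2k-1}&=\langle X_k,X_{k+1},Y_{k+2}\rangle,& e_{2k-2}&=\langle X_k,Y_{k+2}\rangle,\\
\tau_{2k}&=\langle X_{k+1},Y_{k+2},Y_{k+3}\rangle,& e_{2k-1}&=\langle X_{k+1},Y_{k+2}\rangle.
\end{align*}
In ordinary coordinates, $\tau_1,\dots,\tau_6$ are
\begin{equation}\label{E:six}
\begin{gathered}
(X_1,X_2,Y_3),\quad (Y_4,X_2,Y_3),\quad (Y_4,X_2,X_3),\\
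(Y_4,Y_5,X_3),\quad (X_4,Y_5,X_3),\quad (X_4,Y_5,Y_6).
\end{gathered}
\end{equation}
The laws of the $\tau_n$ are $\sigma_1,\sigma_3,\sigma_2$, repeated periodically. Each $e_n$ has law $\lambda^2$, and $e_n$ and $e_{n+3}$ lie in the same coordinate plane.

A \textit{weight} is a bounded function $\psi$ of $(X,Y)$ with $\E[\psi\mid X]=\E[\psi\mid Y]=0$. Given a weight, put
\[
\nu_n=\E[\psi\,\delta_{\tau_n}],\qquad r_n=\E[\psi\,\delta_{e_n}],
\]
and let $\hat r_n$ be the product of $r_n$ with $\lambda$ on the remaining axis. If $|\psi|\le1$, then $|\hat r_n|\le\lambda^3$ and $|\nu_n|$ is at most the law of $\tau_n$.

\begin{prop}\label{P:strip}
The $2$--marginals of $\nu_n$ are $r_{n-1}$, $r_n$ and $0$. For $0\le a<b$, the measure
\[
\sum_{a<n\le b}(-1)^{n-1}\nu_n-(-1)^a\hat r_a+(-1)^b\hat r_b
\]
is neutral.
\end{prop}
\begin{proof}
Two planar projections of $\tau_n$ are $e_{n-1}$ and $e_n$. The third depends on only one chain, so the corresponding marginal of $\nu_n$ vanishes. For the same reason the one-dimensional marginals of $r_n$ vanish. Hence $\nu_n-\hat r_{n-1}-\hat r_n$ is neutral, and it remains to take the alternating sum.
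\end{proof}

The second construction decomposes the elements of $\F$ when each $S_i$ is completely dependent, with map $T_i$. Put
\[
T=T_3T_2T_1,\qquad R_i(x,y)=(y,T_ix),\qquad \Gamma_i=\{\mathbf x\in I^3: x_{i+1}=T_ix_i\}.
\]
Let $\iota_i(x,y)$ be the point of $\Gamma_i$ with $x_i=x$ and $x_{i+2}=y$, so that $\sigma_i=\iota_{i*}\lambda^2$. If $\xi_1,\xi_2,\xi_3$ are signed measures on $I^2$ with vanishing first marginals, then
\begin{equation}\label{E:marg}
\text{the $(x_{i+2},x_{i+1})$--marginal of }\ \sum_j\iota_{j*}\xi_j\ \text{ is }\ \xi_{i-1}+R_{i*}\xi_i.
\end{equation}

\begin{prop}\label{P:dec}
Suppose that the $S_i$ are completely dependent and that the fixed points of $T$ form a null set. For every $C\in\F$,
\[
C-C^\circ=\sum_i\iota_{i*}\xi_i+\zeta,
\]
where $\|\zeta\|\le2\eta$, each $\xi_i$ has vanishing first marginal, $\xi_i\ge-\eps_i\lambda^2$, and
\begin{equation}\label{E:almost}
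\|\xi_{i-1}+R_{i*}\xi_i\|\le2\eta.
\end{equation}
\end{prop}
\begin{proof}
Graphs are $\lambda^2$--null, so the restriction of $C$ to $\Gamma_i$ has $(x_i,x_{i+1})$--marginal $\eps_iS_i$. It therefore equals $\iota_{i*}(\eps_i\lambda^2+\xi_i)$, where $\xi_i\ge-\eps_i\lambda^2$ has vanishing first marginal.

On $\Gamma_i\cap\Gamma_{i+1}$ we have $x_{i+2}=T_{i+1}T_ix_i$. Under $C_{i+2,i}$, this relation has probability $\eps_{i+2}\,\lambda(\operatorname{Fix}(T_{i+1}T_iT_{i+2}))$. This is zero, because $\operatorname{Fix}(GH)\subseteq H^{-1}\operatorname{Fix}(HG)$ for all maps $G,H$. Thus the $\Gamma_i$ are disjoint up to $C$--null sets, and the restriction $C'$ of $C$ to the complement of their union has mass $\eta$. Take $\zeta=C'-\eta\lambda^3$. Since $C-C^\circ$ is neutral, \eqref{E:marg} gives \eqref{E:almost}.
\end{proof}

\section{Uniqueness in the Fr\'echet class}\label{S:unique}

Interchanging the last two variables reverses the cyclic direction: it replaces $(S_1,S_2,S_3)$ by $(S_3^t,S_2^t,S_1^t)$.

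\begin{thm}\label{T:unique}
Assume \eqref{E:mix} with $\eps_*>0$. Then $\F=\{C^\circ\}$ if, and only if, after possibly interchanging the last two variables,
\begin{itemize}
\item[\textnormal{(a)}] $\eta=0$;
\item[\textnormal{(b)}] $S_1,S_2,S_3$ are completely dependent, with maps $T_1,T_2,T_3$;
\item[\textnormal{(c)}] $T=T_3T_2T_1$ has property \textnormal{(W)}.
\end{itemize}
\end{thm}
\begin{proof}
\textit{Sufficiency.} Every measurable set of fixed points of $T$ is invariant modulo null sets. So (W) forces the fixed points to form a null set, and Proposition \ref{P:dec} applies to any $C\in\F$. It gives $\zeta=0$ and $\xi_{i-1}=-R_{i*}\xi_i\le\eps_i\lambda^2$. Hence the $\xi_i$ have bounded densities, which we denote by the same letters.

On $L^2(\lambda^2)$, the operator $R_{i*}$ is the adjoint of the isometry $f\mapsto f\circ R_i$. Thus
\[
\|\xi_i+\xi_{i-1}\circ R_i\|_2^2=\|\xi_i\|_2^2-\|\xi_{i-1}\|_2^2.
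\]
The right-hand sides add up to zero, whence
\begin{equation}\label{E:cycle}
\xi_i=-\xi_{i-1}\circ R_i\qquad(i=1,2,3).
\end{equation}
Composing these relations gives $\xi_1(x,y)=-\xi_1(T_3y,T_2T_1x)$. Put $h(x,y)=-\xi_1(y,T_2T_1x)$. Then $\xi_1(x,y)=h(x,T_3y)$ and, almost everywhere,
\begin{equation}\label{E:h}
h(x,y)=-h(y,Tx),\qquad \int h(x,y)\d y=\int h(x,y)\d x=0.
\end{equation}

In particular, $h(Tx,Ty)=h(x,y)$, and we can use a classical argument from the theory of weak mixing. The compact operator $H$ with kernel $h$ commutes with $K:f\mapsto f\circ T$, and so does $H^*$. The eigenspaces of $HH^*$ with positive eigenvalues are finite-dimensional and invariant under the isometry $K$, so they are spanned by eigenfunctions of $T$. By (W) and \eqref{E:h}, the range of $H$ consists of invariant functions with mean zero. The same holds for $H^*$. These functions form a space of dimension at most one, so $h(x,y)=s f(x)f(y)$ with $f$ real and invariant. Now \eqref{E:h} gives $h=-h$. Therefore all $\xi_i$ vanish and $C=C^\circ$.

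\smallskip
\textit{Necessity of} (a) \textit{and} (b). Suppose that $\F=\{C^\circ\}$. Then (a) follows from \eqref{E:trivial}. Since $\eps_*>0$, every neutral $\rho$ with $|\rho|$ bounded by a multiple of $\sigma_1+\sigma_2+\sigma_3$ is zero.

Each $S_i$ is extreme. Indeed, if $S_i\pm\rho$ are copulas, the product of $\rho$ with $(1-2x_{i+2})\d x_{i+2}$ is such a neutral measure. By (R1), the $S_i$ are singular. The $(x_i,x_{i+1})$--marginal of $\sigma_j$ is $\lambda^2$ for $j\ne i$, so $\sigma_1,\sigma_2,\sigma_3$ are mutually singular.

We claim that, for every weight,
\begin{equation}\label{E:claim}
r_a=r_b=0\ \text{ and }\ 0<b-a\le6\quad\Longrightarrow\quad \nu_n=0\ \text{ for }a<n\le b.
\end{equation}
By Proposition \ref{P:strip}, the alternating sum of these $\nu_n$ is neutral, hence zero. If $b-a\le3$, its terms are mutually singular and the claim follows. Otherwise mutual singularity gives $\nu_{a+1}=\nu_{a+4}$. Projecting on the plane of $e_a$, we get $r_{a+3}=r_a=0$, and the first case applies twice.

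If (b) fails in both directions, then some $S_i$ and some $S_j^t$ are not completely dependent. After a cyclic relabelling we may take $i=1$ and $j\in\{3,4,5\}$. The variables
\[
g=X_2-\E[X_2\mid X_1],\qquad g'=Y_j-\E[Y_j\mid Y_{j+1}]
\]
are non-zero, and $\E[g\mid X_1]=\E[g'\mid Y_{j+1}]=0$.

We have $\E[g\mid X_3]\ne0$. Otherwise the weight $g\,(1-2Y_3)$ would give $r_0=r_3=0$ and $\nu_1\ne0$, contrary to \eqref{E:claim}. By the Markov property, also $\E[g\mid X_2]\ne0$. Moreover $\E[g'\mid Y_j]\ne0$, since otherwise $(1\pm g')S_j$ would be distinct copulas with average $S_j$.

Now use the weight $gg'$. If $e_n=\langle X_k,Y_l\rangle$, the density of $r_n$ is the product of $\E[g\mid X_k]$ and $\E[g'\mid Y_l]$. Thus $r_0=0$. Also $r_6=0$, because $j+1\le6$ and the Markov property give $\E[g'\mid Y_6]=0$. But
\[
e_1=\langle X_2,Y_3\rangle,\qquad e_3=\langle X_3,Y_4\rangle,\qquad e_4=\langle X_3,Y_5\rangle,
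\]
so $r_1$, $r_3$ or $r_4$ is non-zero according as $j=3$, $4$ or $5$. This contradicts \eqref{E:claim}.

\smallskip
\textit{Necessity of} (c). Assume (a) and (b), and suppose that (W) fails. If $T$ has an eigenvalue $\theta\ne1$, take a corresponding eigenfunction $f$. It has mean zero, and it can be chosen bounded because $|f|$ is invariant. Put
\[
h(x,y)=f(x)\overline{f(y)}-\bar\theta\,\overline{f(x)}f(y).
\]
This kernel is non-zero, since its operator has trace $(1-\bar\theta)\|f\|_2^2$. If there is no such eigenvalue, there are two linearly independent bounded invariant functions $f_1,f_2$ with mean zero, and we put $h(x,y)=f_1(x)f_2(y)-f_2(x)f_1(y)$.

In either case, the real or imaginary part of $h$ is a non-zero bounded real solution of \eqref{E:h}; call it $h$ again. The functions
\[
\xi_1(x,y)=h(x,T_3y),\qquad \xi_2=-\xi_1\circ R_2,\qquad \xi_3=-\xi_2\circ R_3
\]
have vanishing marginals and satisfy \eqref{E:cycle}. By \eqref{E:marg}, $\sum_i\iota_{i*}\xi_i$ is neutral. It is non-zero because the $\sigma_i$ are mutually singular. Adding a small multiple of it to $C^\circ$ gives a second element of $\F$.
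\end{proof}

Together with (R2) and \eqref{E:trivial}, this shows how far the uniqueness produced by shuffles of Min survives dilution with independence.

\begin{cor}
Let $\eps_1,\eps_2,\eps_3$ be positive with sum $1$, let $S_1=S_2=M_2$, and let $S_3$ be the shuffle of Min given by an interval exchange whose permutation is irreducible and not a rotation. For almost every choice of lengths, $\F$ has one element. Moreover, $2/3$ is the largest $d$ for which three $2$--copulas, each dominating $d\lambda^2$, can be the marginals of exactly one $3$--copula.
\end{cor}

The bounds \eqref{E:DKQ} need not detect this uniqueness, and their largest gap in this situation can be found exactly.

\begin{prop}
If $\eps_*>0$ and $\F=\{C^\circ\}$, then $C_U-C_L\le1/6$. The constant is attained.
\end{prop}
\begin{proof}
We may assume (a) and (b). Choose $j$ with $\eps_j\ge1/3$ and put $k=j+1$. In \eqref{E:DKQ} we then have $b(t)=(1-\eps_j)u_k+\eps_j\mathbf 1\{T_jt\le u_k\}$. The difference $C_U(\bu)-C_L(\bu)$ is at most the integral of $M_2(a,b)-W_2(a,b)\le\min\{b,1-b\}$ over either of $[0,u_j]$ and $[u_j,1]$. Hence
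\[
C_U(\bu)-C_L(\bu)\le\frac12\int_0^1\min\{b,1-b\}\d t\le(1-\eps_j)u_k(1-u_k)\le\frac16.
\]
The next example gives equality.
\end{proof}

\begin{exmp}
Let $S$ be the law of $(U,\,2U\bmod1)$, and let
\[
C_{12}=C_{23}=C_{31}=\tfrac23\Pi_2+\tfrac13S.
\]
The map $Tx=8x\bmod1$ is mixing, so $\F=\{C^\circ\}$. At $\mathbf c=(\frac12,\frac12,\frac12)$, with $i=j-1$ and $k=j+1$, we have $C_{ik}(\frac12,\frac12)=\frac14$ and $a=\frac12$. The function $b$ takes each of the values $\frac13,\frac23$ on half of $[0,\frac12]$ and on half of $[\frac12,1]$. Therefore
\[
C_L(\mathbf c)=\tfrac1{24},\qquad C^\circ(\mathbf c)=\tfrac18,\qquad C_U(\mathbf c)=\tfrac5{24}.
\]
Replacing $S$ by its checkerboard approximation of order $2^n$, $n\ge2$, leaves these three values unchanged. The marginals then have piecewise constant densities, at least $2/3$ everywhere. Still $\max w\to0$ as $n\to\infty$: the $3$--copulas form a compact set in the uniform metric, and every limit of elements of these Fr\'echet classes is the unique copula above.
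\end{exmp}

\section{Width of the Fr\'echet class}\label{S:width}

Since the width can vanish at $\eta=0$, one might expect the linear estimate \eqref{E:trivial} to have the right order for well-chosen $S_i$. When $\eps_*$ stays away from zero this is false, even if the $S_i$ depend on $\eta$.

\begin{thm}\label{T:lower}
There is an absolute constant $c>0$ such that, for all marginals \eqref{E:mix} with $\eta>0$,
\[
\int_{I^3}w(\bu)\d\bu\ \ge\ c\,\eta\sqrt{\log(2+\eps_*/\eta)}.
\]
\end{thm}

We shall show that the odd and even points of $(\tau_n)$ cannot balance each other too well. The scheme of gaining a constant at every scale and adding the gains in squares is that of Roth (1954), whose theorem on irregularities of distribution was extended to $L^1$, in the plane, by Hal\'asz (1981). Here the points carry signs and may cluster, so the estimate at one scale needs a separate argument.

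For $p\ge0$ and $t\ge0$, define
\begin{gather*}
\kappa_p=\sum_{n=6p+1}^{6p+6}(-1)^{n-1}\delta_{\tau_n},\qquad
\bar\kappa_p=\kappa_p-\E[\kappa_p\mid X]-\E[\kappa_p\mid Y],\\
F_t(\bu)=\sum_{p<t}\bar\kappa_p([\mathbf 0,\bu]).
\end{gather*}
Then $\E\kappa_p=0$, $\|\bar\kappa_p\|\le18$, and the sequence $(\bar\kappa_p)$ is stationary.

\begin{lem}\label{L:transfer}
If $t\eta\le\eps_*$, then $w(\bu)\ge\eta\big(\frac14\E|F_t(\bu)|-2\big)$ for every $\bu$.
\end{lem}
\begin{proof}
The map $\mathcal Pf=f-\E[f\mid X]-\E[f\mid Y]+\E f$ is an orthogonal projection, and it sends $\sum_{p<t}\kappa_p([\mathbf 0,\bu])$ to $F_t(\bu)$. Take the weight $\psi=\frac14\mathcal P(\operatorname{sgn}F_t(\bu))$, for which $|\psi|\le1$. Proposition \ref{P:strip}, with $a=0$ and $b=6t$, gives a neutral $\rho$ such that
\[
|\rho|\le2t(\sigma_1+\sigma_2+\sigma_3)+2\lambda^3,\qquad \rho([\mathbf 0,\bu])\ge\tfrac14\E|F_t(\bu)|-2.
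\]
Both $C^\circ+\frac\eta2\rho$ and $C^\circ-\frac\eta2\rho$ belong to $\F$.
\end{proof}

Fix $\alpha=10^{-5}$ and $c_0=\alpha^2/400$. For an interval $J$, let $3J$ be the concentric interval of three times its length.

\begin{lem}\label{L:cover}
Let $m'\le m$ points of $[2\alpha,1-2\alpha]$ be given, counted with multiplicity. There is a family of closed intervals $J$, each containing $n_J\ge1$ of the points, such that $|J|=\alpha n_J/m$, the intervals $3J$ are disjoint subsets of $I$, and $\sum_Jn_J\ge m'/9$.
\end{lem}
\begin{proof}
Put an interval of length $\alpha/m$ around each point. As long as two intervals meet, replace them by one that contains both and whose length is the sum of their lengths. We end with disjoint intervals satisfying $|J|=\alpha n_J/m\le\alpha$, and hence $3J\subseteq I$. Go through them in order of decreasing length, keeping $J$ whenever $3J$ misses the triples already kept. The ninefold enlargements of the kept intervals cover all the intervals, which proves the last inequality.
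\end{proof}

\begin{lem}\label{L:scale}
Let $m\ge1$ and let $\gamma$ be any random signed measure on $I^3$ with $\|\gamma\|\le\alpha m$. Then $G(\bu)=F_m(\bu)+\gamma([\mathbf 0,\bu])$ satisfies
\[
\E\int_{I^3}\dist(G(\bu),\mathbb Z)\d\bu\ge c_0.
\]
\end{lem}
\begin{proof}
For each $p$, the measure $\E[\kappa_p\mid X]+\E[\kappa_p\mid Y]$ is a signed sum of twelve random probability measures. One of them is $\E[\delta_{\tau_{6p+1}}\mid X]=\delta_{Z_p}\otimes\lambda$, where $Z_p=(X_{3p+1},X_{3p+2})$. Let $\omega$ be the sum of $|\gamma|$ and of the other $11m$ probability measures with $p<m$. Since $\kappa_p$ is integer-valued,
\begin{equation}\label{E:mod}
G(\bu)\equiv-u_3\,\#\{p<m:Z_p\le(u_1,u_2)\}+\beta([\mathbf 0,\bu])\pmod1
\end{equation}
for a signed measure $\beta$ with $|\beta|\le\omega$. We look for rectangles on which the first term dominates.

Keep the $m'$ points $Z_p$, $p<m$, that lie in $[2\alpha,1-2\alpha]^2$. We have $\E m'\ge(1-8\alpha)m$. Apply Lemma \ref{L:cover} to their first coordinates. For each resulting $J$, apply it again, with $n_J$ in place of $m$, to the second coordinates of the $n_J$ points above $J$. This gives rectangles $Q=J\times J'$, containing $n_Q$ of the kept points, with
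\[
\lambda^2(Q)=\alpha^2n_Q/m,\qquad \sum_Qn_Q\ge m'/81.
\]
The rectangles $Q^*=3J\times3J'$ are disjoint. With fixed rules for all choices, their union $D$ depends measurably on $X$ alone. Its projection on the first axis and each of its vertical sections have measure at most $3\alpha$.

In each of the last five points of \eqref{E:six}, either the first coordinate comes from $Y$, or the first comes from $X$ and the second from $Y$. Its conditional law given $X$ therefore gives mass at most $3\alpha$ to $D\times I$. The six conditional laws given $Y$ are independent of $D$ and their means are copulas, so each gives expected mass at most $3\alpha$ to $D\times I$. The same holds for every $p$. Writing $\omega_Q=\omega(Q^*\times I)$, we obtain
\begin{equation}\label{E:error}
\E\sum_Q\omega_Q\le34\alpha m.
\end{equation}

Fix $Q=J\times J'$ and an interior point $(x,y)$ of $Q$. The four points $(x\pm|J|,y\pm|J'|)$ are the corners of a half-open rectangle $A$ with $Q\subseteq A\subseteq Q^*$. By \eqref{E:mod}, the alternating sum of $G(\cdot,\cdot,z)$ over these corners is congruent to
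\[
\phi(z)=-\ell z+\beta(A\times[0,z]),
\]
where $\ell\ge n_Q$ is an integer. The second term has total variation at most $\omega_Q$. Divide $I$ into $\ell$ equal intervals. On each, $\dist(-\ell z+s,\mathbb Z)$ has average $1/4$ for every constant $s$. Comparing the second term with its value at the left endpoint, we get
\[
\int_0^1\dist(\phi(z),\mathbb Z)\d z\ge\frac14-\frac{\omega_Q}{\ell}\ge\frac14-\frac{\omega_Q}{n_Q}.
\]
As $(x,y)$ runs over $Q$, the corners run over four disjoint translates of $Q$ in $Q^*$. The triangle inequality for $\dist(\cdot,\mathbb Z)$ thus gives
\[
\int_{Q^*\times I}\dist(G,\mathbb Z)\d\lambda^3\ge\frac{\alpha^2}{m}\Big(\frac{n_Q}4-\omega_Q\Big).
\]
Sum over $Q$ and take expectations. By \eqref{E:error}, the result is at least $\alpha^2\big((1-8\alpha)/324-34\alpha\big)\ge c_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:lower}]
Let $B=72/\alpha$, an even integer. If $\eps_*/\eta<B$, then \eqref{E:trivial} suffices. Otherwise put $N=\lfloor\log_B(\eps_*/\eta)\rfloor\ge1$.

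Choose $t$ uniformly in $\{0,\dots,B^N-1\}$ and $\bu$ uniformly in $I^3$, independently of each other and of $(X,Y)$. Split the range of $t$ into consecutive blocks of length $B^j$, and let $f_j$ be the average of $F_s(\bu)$ over the block containing $t$. Then $f_N,\dots,f_0$ is a martingale ending with $F_t(\bu)$. Put $d_j=f_j-f_{j+1}$ for $0\le j<N$.

Inside each block of length $B^{j+1}$, pair the sub-blocks whose starting points $s$ and $s+m$ differ by $m=B^{j+1}/2$. The difference between the values of $d_j$ on such a pair is $F_{s+m}(\bu)-F_s(\bu)+\gamma([\mathbf 0,\bu])$, where $\|\gamma\|\le2\cdot18B^j=\alpha m$. Stationarity and Lemma \ref{L:scale} give
\[
\E\min\{|d_j|,1\}\ge c_0/2.
\]
Hence $N^{-1}\sum_j\min\{|d_j|,1\}$, which is at most $1$, exceeds $c_0/4$ with probability at least $c_0/4$. On this event $(\sum_jd_j^2)^{1/2}>c_0\sqrt N/4$. By (R3),
\[
\E|F_t(\bu)|\ge c_0^2\sqrt N/48.
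\]
Averaging Lemma \ref{L:transfer} over $t$ and $\bu$, we find
\[
\int w\d\lambda^3\ge\eta\big(c_0^2\sqrt N/192-2\big).
\]
Adding $216$ times the second inequality of \eqref{E:trivial} removes the term $-2\eta$ and proves the theorem.
\end{proof}

At most the power of the logarithm can be improved. The construction that shows this uses the digit reversal of van der Corput (1935).

\begin{thm}\label{T:upper}
For all $\eps_1,\eps_2,\eps_3\ge0$ with $0<\eta<1$, there are shuffles of Min $S_1,S_2,S_3$, depending only on $\eta$, such that
\[
w(\bu)\le80\,\eta\,\lceil\log_2(1/\eta)\rceil\qquad\text{for every }\bu\in I^3.
\]
\end{thm}
\begin{proof}
Let $q=\lceil\log_2(1/\eta)\rceil$ and $L=2^q$. For $a\in\{0,\dots,L-1\}$, let $a^*$ be obtained by reversing the $q$ binary digits of $a$. We code the points of $[0,1)$ by triples $(a,b,s)\in\{0,\dots,L-1\}^2\times[0,1)$, through
\[
x=\frac{a^*}L+\frac{b+s}{L^2}\ \text{ on axis }1,\qquad x=\frac bL+\frac{a+s}{L^2}\ \text{ on axes }2\text{ and }3.
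\]
Regard $T_i$ as a map from axis $i$ to axis $i+1$. Let $T_1$ and $T_2$ preserve the code, and let $T_3$ replace $a$ by $a+1$ modulo $L$. These maps are interval exchanges, and $T$ has no fixed point in $[0,1)$. Let $\Theta$ add $1$ modulo $L$ to the $a$--code of each of the three coordinates.

Decompose $C\in\F$ as in Proposition \ref{P:dec}. The map $R_{i-5}\cdots R_{i-1}R_i$ takes each of its two arguments once around the three axes, so it adds $1$ to both $a$--codes. Six applications of \eqref{E:almost} therefore give
\begin{equation}\label{E:inv}
\|\Theta_*\iota_{i*}\xi_i-\iota_{i*}\xi_i\|\le12\eta.
\end{equation}

Suppose first that the coordinates of $\bu$ are multiples of $1/L$, and put
\[
\varphi(\mathbf x)=\big(\mathbf 1\{x_1<u_1\}-u_1\big)\,\mathbf 1\{x_2<u_2\}\,\mathbf 1\{x_3<u_3\}.
\]
Since $C-C^\circ$ is neutral, $C(\bu)-C^\circ(\bu)=\int\varphi\d(C-C^\circ)$. The last two factors of $\varphi$ depend only on $b$--codes, so they are $\Theta$--invariant. The interval $[0,u_1)$ is a disjoint union of at most $q$ dyadic intervals. Each corresponds to a residue class of $a$ modulo a divisor of $L$, whose centred indicator has partial sums bounded by $1$ and sum zero over a period. Consequently $\varphi=\Phi\circ\Theta-\Phi$ for some $\Phi$ with $|\Phi|\le q$. By \eqref{E:inv} and $\|\zeta\|\le2\eta$,
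\[
|C(\bu)-C^\circ(\bu)|\le36q\eta+2\eta.
\]
For a general $\bu$, rounding the coordinates down to multiples of $1/L$ decreases every copula by an amount in $[0,3/L]$. As $1/L\le\eta$, we conclude that $w(\bu)\le(72q+7)\eta\le80q\eta$.
\end{proof}

\begin{rem}
The logarithm in Theorem \ref{T:lower} need not be visible at a prescribed point. If $S_1=S_2=S_3=W_2$, every $C\in\F$ gives total mass
\[
-\tfrac12+\sum_iC_{i,i+1}(\tfrac12,\tfrac12)=\eta/4
\]
to $[0,\frac12]^3\cup[\frac12,1]^3$, so $w(\frac12,\frac12,\frac12)\le\eta/4$.
\end{rem}

\section*{References}
\small
\begin{description}
\item Avila, A. and Forni, G. (2007). Weak mixing for interval exchange transformations and translation flows. \textit{Ann. of Math.} 165, 637--664.
\item Burkholder, D. L. (1973). Distribution function inequalities for martingales. \textit{Ann. Probab.} 1, 19--42.
\item van der Corput, J. G. (1935). Verteilungsfunktionen I. \textit{Proc. Akad. Wet. Amsterdam} 38, 813--821.
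\item Dall'Aglio, G. (1959). Sulla compatibilit\`a delle funzioni di ripartizione doppia. \textit{Rend. Mat.} 18, 385--413.
\item Durante, F., Klement, E. P. and Quesada-Molina, J. J. (2007). Copulas: compatibility and Fr\'echet classes. arXiv:0711.2409. See also \textit{J. Inequal. Appl.} (2008), Article 161537.
\item Gladkov, N. A., Kolesnikov, A. V. and Zimin, A. P. (2022). The multistochastic Monge--Kantorovich problem. \textit{J. Math. Anal. Appl.} 506. arXiv:2008.07926.
\item Hal\'asz, G. (1981). On Roth's method in the theory of irregularities of point distributions. In \textit{Recent Progress in Analytic Number Theory}, Vol. 2, Academic Press, 79--94.
\item Joe, H. (1997). \textit{Multivariate Models and Dependence Concepts}. Chapman \& Hall.
\item Kokol Bukov\v sek, D., Stopar, N. and Trutschnig, W. (2026). How far are $d$-dimensional copulas with uniform $(d-1)$-marginals from (total) independence? arXiv:2608.18286.
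\item Lindenstrauss, J. (1965). A remark on extreme doubly stochastic measures. \textit{Amer. Math. Monthly} 72, 379--382.
\item Nelsen, R. B. and \'Ubeda-Flores, M. (2012). How close are pairwise and mutual independence? \textit{Statist. Probab. Lett.} 82, 1823--1828.
\item Roth, K. F. (1954). On irregularities of distribution. \textit{Mathematika} 1, 73--79.
\item R\"uschendorf, L. (1991). Bounds for distributions with multivariate marginals. In \textit{Stochastic Orders and Decision under Risk}, IMS Lecture Notes Monogr. Ser. 19, 285--310.
\end{description}

\end{document}
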